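\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\PD}{\mu^{\mathrm{PD}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{\LARGE\bf Primal--Dual Reflector Resampling: Convergence and Adaptation to Unknown Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}\smallskip
Far-field geometric optics approximation sampling (GOAS) turns a reflector made of $K$ paraboloids into a continuous sampler by drawing points from the cells of a dual reflector. This primal--dual resampling step has had no error analysis. We prove that, with randomly chosen representative rays, it converges without any regularity of the target, and that it recovers geometric structure that is never supplied to it. If part of the target is absolutely continuous on an unknown $m$-dimensional $C^2$ manifold in $\R^n$, a typical dual cell there is comparable to a tangent plate of width $K^{-1/m}$ and thickness $K^{-2/m}$. The generated points therefore lie at distance of order $K^{-1/m}$ from all the data and within $O(K^{-2/m})$ of the manifold, a combination that no sampler can improve in the worst case. No bandwidth or dimension is input, no reach or lower density bound is assumed, and the rest of the target may be any nonatomic measure. For every target, resampling contributes $O(K^{-1/n})$ to the $1$-Wasserstein error. For the hemispherical source and a uniform proposal, the probability of a sample far from the data has exact order $K^{-2/(n+1)}$.

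\section{Introduction}\label{sec:intro}

A transport-based sampler is constructed once and then produces independent draws at little cost \cite{marzouk}. Semi-discrete constructions are attractive because they need only a weighted point cloud, obtained from density values or from data. Their transport maps, however, return only the points of that cloud, so the mass must afterwards be spread out. This is delicate when the target lies on a set of lower dimension. An isotropic kernel that moves a point by $h$ typically also moves it a distance of order $h$ off that set.

Sun and Zheng \cite{goas} proposed a geometric way to spread the mass, as part of far-field Geometric Optics Approximation Sampling (GOAS). They solve the reflector problem, an optimal transport problem with logarithmic cost \cite{wang}, by the supporting paraboloid method \cite{cko}. One source ray is selected on each paraboloid, and these rays define a dual reflector, whose cells partition the target domain. A sample is produced by choosing a paraboloid and proposing points until one falls into the corresponding dual cell. Every experiment in \cite{goas} uses this procedure. It is excluded from the error analysis there, and its analysis is left as an open direction.

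There is reason to doubt that the procedure is consistent. The dual reflector is built without any mass constraint, and its cells fill the whole domain, including regions that the target does not charge. They resemble Voronoi cells, which for data on a manifold are long in the normal directions \cite{amenta}. With centrally placed representatives they can be exactly Voronoi cells, and the sampler then has the wrong limit (Remark~\ref{rem:centre}).

We show that random representatives reverse this picture. At a typical data point on an $m$-dimensional manifold, the dual cell is comparable to
\[
\{\text{tangent ball of radius }h\}\times\{\text{normal ball of radius }h^2\},
\qquad h=K^{-1/m}.
\]
The empty part of the domain is absorbed by cells of small total weight. Up to constants, the consistency check acts like a kernel smoother that has been told the dimension, the tangent spaces and the correct bandwidths.

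Quantitative work on discretized transport, such as \cite{berman,cazelles}, bounds the error of maps or potentials and does not describe these cells. The generative model of \cite{aeot} interpolates a semi-discrete map between cell centres and relies on an angle threshold to detect gaps in the support. The natural benchmark for our result comes from manifold estimation. For $C^2$ manifolds the minimax Hausdorff error is $(\log K/K)^{2/m}$ \cite{genovese,kimzhou}, and tangent spaces can be estimated at the square root of this rate \cite{al19}. The estimators in \cite{al18,al19} use the dimension and a bandwidth, and the sampler in \cite{banerjee} first reconstructs the manifold at a radius below its reach. Divol \cite{divol} selects the scale from the data, for a single manifold with positive reach and density bounded below. Closest to our setting, Aamari and Berenfeld \cite{ab24} recover mixtures of immersed manifolds of several dimensions by testing slabs of prescribed shape. These estimators have uniform guarantees, whereas ours hold at typical points. In return, our rates have no logarithm, no scale is chosen or searched for, and no structure is required of the remaining data.

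The proof combines several classical tools. Restricting the dual potential to the manifold follows Hundrieser, Staudt and Munk \cite{hsm}. We partition its graph by Minty's parametrization \cite{minty,mpw} and use the convexity of the reflector cost in stereographic charts, familiar from regularity theory \cite{loeper}. An oversized dual cell then corresponds to a corner of a convex interpolant. Following Zaj\'{\i}\v{c}ek \cite{zajicek}, we place the corners on graphs of differences of convex functions. As in \cite{dots}, an entropy bound shows that such graphs pass through few random points. The exponent $2/(n+1)$ that results is the one known for random polytopes \cite{barany}.

Our contributions are the following.
\begin{itemize}
\item We prove that dual cells lie in $r\times r^2$ tangent plates, apart from cells of total weight $O((Kr^m)^{-2/(n+1)})$ (Theorem~\ref{thm:outer}). This holds for arbitrary target points and an inexactly solved reflector, even when the construction rays are reused. For independent data we prove the reverse inclusion at scale $K^{-1/m}$ (Theorem~\ref{thm:inner}).
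\item We bound the resampling error in every Wasserstein distance, with no assumption on the density or the transport map (Theorem~\ref{thm:wass}). The exponents are optimal (Theorem~\ref{thm:sharp} and Remark~\ref{rem:sharp}).
\item We show that the sampler generates new points within $O(K^{-2/m})$ of an unknown manifold and that its cells reveal the dimension and the tangent spaces (Theorem~\ref{thm:general} and Corollary~\ref{cor:tangent}). No sampler that leaves the data by as much can be more accurate in order (Proposition~\ref{prop:minimax}).
\end{itemize}

Section~\ref{sec:setting} defines the sampler and prepares the reflector geometry. Section~\ref{sec:cells} determines the shape of the dual cells. Section~\ref{sec:wass} gives the Wasserstein estimates, and Section~\ref{sec:manifold} treats targets of unknown dimension. Section~\ref{sec:conclusion} states the limitations. The appendix contains an auxiliary lemma.

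\section{Far-field reflectors and primal--dual resampling}\label{sec:setting}

\subsection{The discrete reflector and its dual cells}

Let $n\ge2$, and let $B_r\subset\R^n$ be the closed ball of radius $r$ about the origin. The source $\mu_I$ is a probability measure with bounded density $f$ on the open upper hemisphere $\Omega_I\subset S^n$. The inverse stereographic projection
\[
Q^{-1}(z)=\frac{(2z,\,|z|^2-1)}{|z|^2+1}
\]
maps the target domain $\Omega=B_1$ onto the closed lower hemisphere. The target $\mu_t$ has compact support, rescaled to lie in $B_{1/2}$. We write
\[
b(x,z)=\log\bigl(1-x\cdot Q^{-1}(z)\bigr).
\]
On $\overline{\Omega}_I\times B_{3/4}$ we have $1-x\cdot Q^{-1}(z)\ge1/25$, so $b$ is smooth there. Also $|z-z'|\le|Q^{-1}(z)-Q^{-1}(z')|$ on $\Omega$.

Let $z_1,\dots,z_K\in B_{1/2}$ be distinct, and put $y_i=Q^{-1}(z_i)$. Focal parameters $d_i>0$ define the reflector $\tilde\rho(x)=\min_i d_i/(1-x\cdot y_i)$. Set
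\[
\varphi(x)=-\log\tilde\rho(x)=\max_i\{b(x,z_i)-\log d_i\},
\]
and let $V_i\subset\Omega_I$ be the set where the maximum is attained by $i$. Distinct visibility cells overlap in null sets. Given representatives $x_i\in V_i$, the dual reflector of \cite{goas} is $\tilde\rho^{\,*}(y)=\min_i[\tilde\rho(x_i)(1-x_i\cdot y)]^{-1}$. Its cells in the target domain are
\begin{equation}\label{eq:dual}
D_i=\{z\in\Omega:\ \varphi(x_i)-b(x_i,z)\le\varphi(x_l)-b(x_l,z)\ \text{for all }l\}.
\end{equation}
They cover $\Omega$, and $z_i\in D_i$.

We consider two rules for choosing representatives. In both, paraboloids of weight $G_i=0$ are discarded.
\begin{itemize}
\item[(F)] \emph{Fresh rays.} The reflector is given and $G_i=\mu_I(V_i)$. The $x_i$ are independent with laws $\mu_I|_{V_i}/G_i$. For instance, $x_i$ is the first new ray to hit $V_i$.
\item[(R)] \emph{Reused rays.} There are $N$ independent rays with law $\mu_I$, and the reflector may depend on them in any way. Each ray is assigned to a cell containing it, and $G_i$ is the fraction assigned to $V_i$. Given all this, the $x_i$ are independent and uniform among the rays assigned to their cells.
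\end{itemize}
Throughout, $w\le1$ is a deterministic upper bound for $\max_iG_i$. For a balanced discretization, $w$ is of order $1/K$.

\begin{defn}[Resampled measure]
Let $q_i$ be a proposal density on $\Omega$ that gives $D_i$ positive mass, and let $\nu_i$ be its law conditioned on $D_i$. The discrete and the resampled GOAS measures are
\[
\mu^K=\sum_iG_i\,\delta_{z_i},\qquad \PD=\sum_iG_i\,\nu_i .
\]
We denote by $I$ an index drawn with probabilities $G_i$ and by $Z\sim\nu_I$ the output.
\end{defn}

Under (F), $\PD$ is the output law of Algorithm~2 of \cite{goas}. Almost surely $z_i$ is interior to $D_i$, so any proposal that is positive near $z_i$ is allowed. Under (R), that algorithm selects $I$ with probabilities $\mu_I(V_i)$. This changes $\PD$ in total variation by at most $\frac12\sum_i|G_i-\mu_I(V_i)|$, the ray-tracing error already present in \cite{goas}.

\subsection{Patches and the restricted dual potential}

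\begin{defn}[Patch and plate]
Let $1\le m\le n$ and $L\ge1$. An \emph{$m$-dimensional patch} is the image $M$ of an injective $C^2$ map $\Gamma:[0,1]^m\to B_{2/3}$ with
\[
\|D\Gamma\|\le L,\qquad\|D^2\Gamma\|\le L,\qquad|D\Gamma\,\tau|\ge|\tau|/L\quad(\tau\in\R^m).
\]
Let $T_\theta$ be the range of $D\Gamma(\theta)$. The \emph{plate} of radius $r$ at $\theta$ is
\[
\Pi(\theta,r)=\{\Gamma(\theta)+v+v':\ v\in T_\theta,\ v'\perp T_\theta,\ |v|\le r,\ |v'|\le r^2\}.
\]
\end{defn}

Finitely many patches cover any compact immersed $C^2$ manifold in $B_{1/2}$. Finitely many cubes, which are $n$-dimensional patches, cover $B_{1/2}$ itself. Unless stated otherwise, positive constants $c,C$ depend only on $n$, $L$ and $\sup f$.

\begin{lem}[Stereographic chart]\label{lem:chart}
Fix $z_0\in B_{2/3}$. The map $p(x)=\nabla_zb(x,z_0)$ is injective on $\Omega_I$, satisfies $|p|\le C$, and has a $C$-Lipschitz inverse. For $z\in\Omega$, the function $\ell_z=\exp(b(x,z)-b(x,z_0))$ is a convex polynomial of degree at most two in $p$. Its logarithmic gradient $\zeta(x,z)=\nabla_p\log\ell_z$ satisfies
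\begin{align}
|z-z_0|&\le C|\zeta(x,z)| &&(z\in\Omega),\label{eq:zeta1}\\
|\zeta(x,z)-(z-z_0)|&\le C|z-z_0|^2 &&(z\in B_{3/4}).\label{eq:zeta2}
\end{align}
\end{lem}

\begin{proof}
Let $y_0=Q^{-1}(z_0)$, and let $v=(x-(x\cdot y_0)y_0)/(1-x\cdot y_0)\in y_0^\perp$ be the stereographic projection of $x$ from $y_0$. Then
\[
x=\frac{2v+(|v|^2-1)y_0}{1+|v|^2},\qquad 1-x\cdot y_0=\frac2{1+|v|^2},
\]
so $|v|\le7$ on $\Omega_I$. Moreover $p=-J^{\mathsf T}v$, where $J=DQ^{-1}(z_0)$ is a similarity onto $y_0^\perp$ with ratio in $[1,2]$. This proves the first assertion. For $y\in S^n$ and $\delta=|y-y_0|$, substitution gives
\begin{equation}\label{eq:quadratic}
\frac{1-x\cdot y}{1-x\cdot y_0}=1-v\cdot y+\frac{\delta^2}4\,(|v|^2-1).
\end{equation}
For $y=Q^{-1}(z)$ this is $\ell_z$. Differentiating in $y_0^\perp$ yields
\[
\nabla_v\ell_z=-(y-y_0)+\tfrac12\delta^2(v-y_0),\qquad|\nabla_v\ell_z|^2=\delta^2\ell_z .
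\]
Since $0<\ell_z\le50$ on $\Omega_I$, the second identity gives \eqref{eq:zeta1}. For $z\in B_{3/4}$ we have $\ell_z\ge1/50$, $\ell_z=1+O(\delta)$ and $y-y_0=J(z-z_0)+O(\delta^2)$. As $\nabla_v=-J\nabla_p$, the first identity gives \eqref{eq:zeta2}.
\end{proof}

Fix a patch. Choose $A\le C$ such that
\[
a(x,\theta)=b(x,\Gamma(\theta))+\tfrac A2|\theta|^2
\]
is convex in $\theta$ for all $x$, and put $\xi=\nabla_\theta a$. This function is bounded by $C$ and is $C$-Lipschitz in $\theta$. Define
\[
F(\theta)=\sup_{x\in\Omega_I,\ \theta'\in[0,1]^m}\{a(x,\theta')-\varphi(x)+\xi(x,\theta')\cdot(\theta-\theta')\},\qquad\theta\in\R^m .
\]
Then $F$ is convex and $C$-Lipschitz, and on $[0,1]^m$ it equals $\sup_x\{a(x,\theta)-\varphi(x)\}$. We normalize $F(0)=0$ by scaling all the $d_i$, which changes no cell. For $\theta\in[0,1]^m$ let
\[
g(x,\theta)=F(\theta)+\varphi(x)-a(x,\theta)\ge0 .
\]

\begin{lem}[Restricted dual potential]\label{lem:gap}
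Let $\theta\in[0,1]^m$. Then
\begin{align}
F(\theta+\tau)&\ge F(\theta)+\xi(x,\theta)\cdot\tau-g(x,\theta)&&(x\in\Omega_I,\ \tau\in\R^m),\label{eq:subgrad}\\
g(x,\theta)&\le C|z_i-\Gamma(\theta)|&&(x\in V_i).\label{eq:gap}
\end{align}
In the chart of Lemma~\ref{lem:chart} at $z_0=\Gamma(\theta)$, we have
\begin{equation}\label{eq:xi}
\xi(x,\theta)=D\Gamma(\theta)^{\mathsf T}p(x)+A\theta,
\end{equation}
and $U=e^{g(\cdot,\theta)}$ is a positive multiple of the convex function $\max_k\ell_{z_k}/d_k$. With $p_i=p(x_i)$,
\begin{equation}\label{eq:support}
U(p_l)\ge U(p_i)+U(p_i)\,\zeta(x_i,z)\cdot(p_l-p_i)\qquad\text{for all $z\in D_i$ and all $l$.}
\end{equation}
\end{lem}

\begin{proof}
The definitions give \eqref{eq:subgrad}, \eqref{eq:xi} and the formula for $U$. Next,
\[
g(x,\theta)=\sup_{x'}\{b(x',z_0)-\varphi(x')\}-\{b(x,z_0)-\varphi(x)\}.
\]
The right side is $C$-Lipschitz in $z_0$, and for $x\in V_i$ it vanishes at $z_0=z_i$. This proves \eqref{eq:gap}. Finally, \eqref{eq:dual} says that $U(p_l)/U(p_i)\ge\ell_z(p_l)/\ell_z(p_i)$, and the convexity of $\ell_z$ gives \eqref{eq:support}.
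\end{proof}

\section{Geometry of the dual cells}\label{sec:cells}

We use the following theorem of Bronshtein \cite{bronshtein}. For $k\ge1$ and $0<\varepsilon\le1\le R$, the class of $R$-Lipschitz convex functions $[0,1]^k\to[-R,R]$ contains an $\varepsilon$-net for the uniform norm with at most $\exp(C_k(R/\varepsilon)^{k/2})$ elements.

\subsection{Outer estimate}

Let $P\subset[0,1]^n$ be finite and $\psi:P\to[0,1]$. For $p\in P$ put
\[
\partial\psi(p)=\{\zeta\in\R^n:\ \psi(\tilde p)\ge\psi(p)+\zeta\cdot(\tilde p-p)\ \text{for all }\tilde p\in P\}.
\]
Call $p$ a \emph{corner} if this convex set contains a vector with $|\zeta|_\infty\le1$ and a vector with $|\zeta|_\infty\ge2$.

\begin{lem}[Covering the corners]\label{lem:corner}
For $0<\varepsilon\le1$ there is a family of at most $\exp(C\varepsilon^{-(n-1)/2})$ Borel subsets of $[0,1]^n$, each of volume at most $C\varepsilon$, such that for every $(P,\psi)$ one member of the family contains all the corners.
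\end{lem}

\begin{proof}
At a corner, $\partial\psi(p)$ contains a vector with $|\zeta|_\infty=2$. Divide the corners into $2n$ classes according to a coordinate of this vector that equals $\pm2$, and its sign. After a symmetry of the cube it suffices to treat the class $P_0$ with $\zeta_n=2$. By convexity, for $p\in P_0$ and $k=1,2$ there is $\zeta^k(p)\in\partial\psi(p)$ with last coordinate $k$ and $|\zeta^k(p)|_\infty\le2$. Let a prime denote the first $n-1$ coordinates, and put
\[
f_k(s)=\max_{p\in P_0}\{\psi(p)-kp_n+\zeta^k(p)'\cdot(s-p')\},\qquad s\in[0,1]^{n-1}.
\]
These functions are convex, bounded by $C$ and $C$-Lipschitz. The inequalities defining $\partial\psi$ show that $f_k(p')=\psi(p)-kp_n$ on $P_0$. Hence
\[
p_n=f_1(p')-f_2(p')\qquad(p\in P_0).
\]
Replace $f_1,f_2$ by elements $\tilde f_1,\tilde f_2$ of Bronshtein's $\varepsilon$-net. Then $P_0$ lies in the set $\{|p_n-\tilde f_1(p')+\tilde f_2(p')|\le2\varepsilon\}$, whose volume is at most $4\varepsilon$. The unions of $2n$ such sets, one for each class, form the required family.
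\end{proof}

The next statement is deterministic. The family it provides does not depend on the reflector.

\begin{prop}[Covering the exceptional rays]\label{prop:cover}
There is a constant $C_0$ with the following property. For an $m$-dimensional patch and $r,\varepsilon\in(0,1]$, there is a family $\mathcal S$ of Borel subsets of $\Omega_I$ with
\[
\log|\mathcal S|\le Cr^{-m}\varepsilon^{-(n-1)/2},\qquad\mu_I(S)\le C\varepsilon\quad(S\in\mathcal S),
\]
such that the following holds. Take any discrete reflector, any representatives, any index set $\mathcal I$, and any parameters $\theta_i$ with $|z_i-\Gamma(\theta_i)|\le r^2$ for $i\in\mathcal I$. Then for some $S\in\mathcal S$,
\[
D_i\subset\Pi(\theta_i,C_0r)\qquad\text{whenever }i\in\mathcal I\text{ and }x_i\notin S.
\]
\end{prop}

\begin{proof}
We may assume that $r$ is below a small constant, since $\Pi(\theta,2)\supset\Omega$.

\emph{Step 1: grouping the rays.} Choose $F_0$ in Bronshtein's net with $|F-F_0|\le r^2$ on $[0,1]^m$. There are at most $\exp(Cr^{-m})$ possibilities. For $i\in\mathcal I$ put $\xi_i=\xi(x_i,\theta_i)$. By \eqref{eq:subgrad} and \eqref{eq:gap},
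\begin{equation}\label{eq:A}
F_0(\theta)\ge F_0(\theta_i)+\xi_i\cdot(\theta-\theta_i)-Cr^2,\qquad\theta\in[0,1]^m .
\end{equation}
Assign $i$ to a point $\eta\in r\mathbb Z^m$ nearest to $\theta_i+\xi_i$. This divides $\mathcal I$ into groups $\mathcal I_\eta$, where $\eta$ ranges over a fixed set of at most $Cr^{-m}$ points. Let $\theta_\eta$ minimize $F_0(\theta)+\frac12|\theta-\eta|^2$ over the cube. Then
\begin{equation}\label{eq:B}
F_0(\theta)\ge F_0(\theta_\eta)+(\eta-\theta_\eta)\cdot(\theta-\theta_\eta),\qquad\theta\in[0,1]^m .
\end{equation}
For $i\in\mathcal I_\eta$, add \eqref{eq:A} at $\theta_\eta$ to \eqref{eq:B} at $\theta_i$ to obtain
\[
|\theta_i-\theta_\eta|^2\le|\eta-\theta_i-\xi_i|\,|\theta_i-\theta_\eta|+Cr^2 .
\]
Consequently
\begin{equation}\label{eq:minty}
|\theta_i-\theta_\eta|\le Cr,\qquad|\xi(x_i,\theta_\eta)-(\eta-\theta_\eta)|\le Cr .
\end{equation}
Using \eqref{eq:B} once more, together with the convexity of $a(x_i,\cdot)$, we get
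\begin{equation}\label{eq:height}
g(x_i,\theta_\eta)\le g(x_i,\theta_i)+(\eta-\theta_\eta-\xi_i)\cdot(\theta_\eta-\theta_i)+2r^2\le Cr^2 .
\end{equation}

\emph{Step 2: rescaling one group.} Fix $\eta$, write $T=T_{\theta_\eta}$, and use the chart and the function $U$ at $z_0=\Gamma(\theta_\eta)$. By \eqref{eq:xi} and \eqref{eq:minty}, the points $p_i$, $i\in\mathcal I_\eta$, lie in a box $\mathcal R_\eta$ with $m$ sides of length $Cr$ parallel to $T$ and $n-m$ sides of length $C$ orthogonal to $T$. The chart and the box depend only on $F_0$ and $\eta$. By \eqref{eq:height}, $1\le U(p_i)\le1+Cr^2$.

Taylor's formula gives $|z_i-z_0|\le Cr$ and $\dist(z_i-z_0,T)\le Cr^2$. By \eqref{eq:zeta2}, the vector $\zeta(x_i,z_i)$ obeys the same two bounds. Map $\mathcal R_\eta$ affinely onto $[0,1]^n$, let $P$ be the image of $\{p_i:i\in\mathcal I_\eta\}$, and put $\psi=(U-1)/(C_1r^2)$. By \eqref{eq:support}, each $z\in D_i$ yields an element of $\partial\psi$ at the image of $p_i$. Its coordinates are those of $U(p_i)\zeta(x_i,z)$, multiplied by the corresponding side lengths of $\mathcal R_\eta$ and divided by $C_1r^2$. For a large constant $C_1$, the values of $\psi$ lie in $[0,1]$ and the element coming from $z=z_i$ has maximum norm at most $1$.

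Suppose that the image of $p_i$ is not a corner. Then every $z\in D_i$ satisfies
\[
|\zeta(x_i,z)|\le Cr,\qquad\dist(\zeta(x_i,z),T)\le Cr^2 .
\]
By \eqref{eq:zeta1}, $|z-z_0|\le Cr$, so $z\in B_{3/4}$. Then \eqref{eq:zeta2} gives $\dist(z-z_0,T)\le Cr^2$. Therefore, for some $\tau$ with $|\tau|\le Cr$,
\[
z-\Gamma(\theta_i)=D\Gamma(\theta_\eta)\tau+O(r^2)=D\Gamma(\theta_i)\tau+O(r^2).
\]
Thus $D_i\subset\Pi(\theta_i,C_0r)$ for a suitable constant $C_0$.

\emph{Step 3: the family.} A member of $\mathcal S$ is obtained by choosing $F_0$, choosing for each $\eta$ a set from Lemma~\ref{lem:corner}, pulling these sets back to $\Omega_I$, and taking their union. Each pulled-back set has $\mu_I$-measure at most $Cr^m\varepsilon$. The bounds on $\mu_I(S)$ and $|\mathcal S|$ follow.
\end{proof}

\begin{thm}[Dual cells lie in tangent plates]\label{thm:outer}
Fix an $m$-dimensional patch and $0<r\le1$. Let $\mathcal E_r$ be the sum of $G_i$ over those $i$ for which some $\theta$ satisfies
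\[
|z_i-\Gamma(\theta)|\le r^2\quad\text{and}\quad D_i\not\subset\Pi(\theta,C_0r).
\]
Put $\varepsilon=(w/r^m)^{2/(n+1)}$. Under either \textup{(F)} or \textup{(R)},
\[
\E\,\mathcal E_r\le C\varepsilon,\qquad\Prob(\mathcal E_r>C\varepsilon+tw)\le e^{-t}\quad(t>0).
\]
\end{thm}

\begin{proof}
We may assume $\varepsilon\le1$. Take $\mathcal S$ from Proposition~\ref{prop:cover}. The choice of $\varepsilon$ gives $\log|\mathcal S|\le C\varepsilon/w$. Put $Y_S=w^{-1}\sum_iG_i\mathbf 1_{\{x_i\in S\}}$, so that $\mathcal E_r/w\le\max_SY_S$.

Under (F), the summands are independent and lie in $[0,1]$. Since $e^s\le1+2s$ on this interval, $\E e^{Y_S}\le\exp(2\mu_I(S)/w)$. Under (R), the same bound holds conditionally, with the empirical measure $\mu_N$ of the rays in place of $\mu_I$. As $Nw\ge1$,
\[
\E\exp\bigl(2\mu_N(S)/w\bigr)\le\exp\bigl(N\mu_I(S)(e^{2/(Nw)}-1)\bigr)\le\exp\bigl(7\mu_I(S)/w\bigr).
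\]
In both cases, summing over $S$ gives $\E e^{\mathcal E_r/w}\le e^{C\varepsilon/w}$. Jensen's and Markov's inequalities complete the proof.
\end{proof}

Nothing is assumed about the target points away from the patch. They may form other sheets that cross it or pass arbitrarily close to it.

\begin{rem}[Random representatives are needed]\label{rem:centre}
Divide a short arc of a great circle through the south pole into $K$ equal parts with midpoints $y_i$, and take equal $d_i$. Let $\mu_I$ be uniform on the lune spanned by the antipodal arc. The $V_i$ divide this lune into $K$ equal lunes with centres $-y_i$. If $x_i=-y_i$, all the values $\varphi(x_i)$ agree, and \eqref{eq:dual} describes the spherical Voronoi cells of the $y_i$. Each of these reaches the equator. With uniform proposals the limit of $\PD$ is then $n$-dimensional, although the target is a curve.
\end{rem}

\subsection{Inner estimate}

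For the reverse inclusion we work in the following \emph{sample-based setting}. The points $z_1,\dots,z_K$, $K\ge2$, are independent with a nonatomic law $\mu_t$. The reflector is built from them with masses
\begin{equation}\label{eq:balanced}
\frac1{2K}\le G_i\le\frac2K,
\end{equation}
and the representatives are then drawn by rule (F). Exact masses $1/K$ can always be achieved \cite{cko,wang}. We write $s_i=\min_{l\ne i}|z_l-z_i|$, and $\theta_i=\Gamma^{-1}(z_i)$ when $z_i\in M$.

\begin{thm}[Dual cells contain tangent plates]\label{thm:inner}
In the sample-based setting, let $\Sigma$ be a Borel subset of an $m$-dimensional patch such that
\begin{equation}\label{eq:growth}
\mu_t(z+B_s)\le Ls^m\qquad(z\in\Sigma,\ s>0).
\end{equation}
Put $h=K^{-1/m}$. For $0<\varepsilon\le1$,
\[
\Prob\bigl(z_I\in\Sigma,\ \Pi(\theta_I,\varepsilon h)\not\subset D_I\bigr)\le C\varepsilon^{1/(2m+2)} .
\]
\end{thm}

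\begin{proof}
We may assume that $\varepsilon$ is small. By \eqref{eq:balanced}, it suffices to bound the expected fraction of indices $i$ with $z_i\in\Sigma$ for which the inclusion fails. Let $\lambda\ge1\ge\delta>0$, and put
\begin{equation}\label{eq:omega}
\omega_F(\theta,h)=\sup_{|\tau|\le h}\{F(\theta+\tau)+F(\theta-\tau)-2F(\theta)\}.
\end{equation}

We first discard two sets of indices. By \eqref{eq:growth}, those with $s_i<\delta h$ form an expected fraction at most $L\delta^m$. By Lemma~\ref{lem:second}, at most $CK/\lambda$ grid cubes of side $h$ contain a point with $\omega_F>\lambda h^2$. Let $n_j$ count the indices with $z_i\in\Sigma$ and $\theta_i$ in the $j$th cube. Counting pairs and using \eqref{eq:growth} gives $\E\sum_jn_j^2\le CK$. By the Cauchy--Schwarz inequality, the indices with $\omega_F(\theta_i,h)>\lambda h^2$ form an expected fraction at most $C\lambda^{-1/2}$.

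Fix a remaining index $i$, and condition on the data, the reflector and $x_i$. Note that $g(x_i,\theta_i)=0$ by \eqref{eq:gap}. Suppose that $z\in\Pi(\theta_i,\varepsilon h)$ violates \eqref{eq:dual} for some $l\ne i$, and put $\Delta=\xi(x_l,\theta_i)-\xi(x_i,\theta_i)$. Taylor's formula and \eqref{eq:xi} give
\begin{align*}
g(x_l,\theta_i)&<[b(x_l,z)-b(x_l,z_i)]-[b(x_i,z)-b(x_i,z_i)]\\
&\le L\varepsilon h|\Delta|+C\varepsilon^2h^2 .
\end{align*}
Add \eqref{eq:subgrad} for $(x_l,\tau)$ and for $(x_i,-\tau)$, and maximize over $|\tau|\le h$. This gives $h|\Delta|\le\lambda h^2+g(x_l,\theta_i)$. For small $\varepsilon$ the two inequalities force $x_l$, almost surely, into the set
\[
W=\{x\in\Omega_I\setminus V_i:\ |\xi(x,\theta_i)-\xi(x_i,\theta_i)|\le4\lambda h,\ \ g(x,\theta_i)\le C\varepsilon\lambda h^2\}.
\]

We estimate $W$ in the chart at $z_i$. By \eqref{eq:xi}, $p(W)$ lies in a box with $m$ sides $C\min\{\lambda h,1\}$ and $n-m$ sides $C$. Its surface area is at most $C(\lambda h)^{m-1}$. Since $U$ is convex, this also bounds the area of $\{U=t\}$ inside the box for every $t>1$. As $g\le C$, we have $1<U\le1+C\varepsilon\lambda h^2$ on $p(W)$. Almost everywhere on $p(V_k)$, $k\ne i$, \eqref{eq:zeta1} gives
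\[
|\nabla U|=U\,|\zeta(x,z_k)|\ge c\,s_i\ge c\,\delta h .
\]
The coarea formula now yields
\[
\mu_I(W)\le C\,\frac{\varepsilon\lambda h^2\,(\lambda h)^{m-1}}{\delta h}=\frac{C\varepsilon\lambda^m}{\delta K}.
\]
The conditional probability that some $x_l$ lies in $W$ is at most $\sum_l\mu_I(W\cap V_l)/G_l\le2K\mu_I(W)$. The total bound is thus $C(\delta^m+\lambda^{-1/2}+\varepsilon\lambda^m/\delta)$. Choose $\delta=\varepsilon^{1/(2m+2)}$ and $\lambda=\delta^{-2}$.
\end{proof}

\begin{rem}[Quadratic cost]
Both theorems also hold for $b(x,z)=x\cdot z$, that is, for power diagrams, with a source of bounded density on a bounded set. In that case take $p=x$, $\zeta=z-z_0$ and $U=1+g$, and omit the factors $U$ multiplying $\zeta$. The proofs are otherwise unchanged.
\end{rem}

\section{Wasserstein error analysis}\label{sec:wass}

\subsection{Resampling error}

\begin{thm}[Wasserstein error of resampling]\label{thm:wass}
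Suppose that the $z_i$ lie in a fixed finite union of $m$-dimensional patches, which is always true for $m=n$. Let $p\ge1$ and $p_*=2m/(n+1)$. Under \textup{(F)} or \textup{(R)}, and for arbitrary proposals,
\[
\E\,W_p^p(\PD,\mu^K)\le\E\sum_iG_i(\diam D_i)^p\le C
\begin{cases}
w^{p/m},&p<p_*,\\
w^{p/m}\log(e/w),&p=p_*,\\
w^{2/(n+1)},&p>p_*.
\end{cases}
\]
Here $C$ also depends on $p$ and on the number of patches.
\end{thm}

\begin{proof}
The pair $(Z,z_I)$ couples the two measures, and both points lie in $D_I$. Theorem~\ref{thm:outer}, applied to each patch, gives
\begin{equation}\label{eq:tail}
\Prob(\diam D_I>r)\le C\min\{1,(w/r^m)^{2/(n+1)}\},\qquad0<r\le2 .
\end{equation}
Multiply by $pr^{p-1}$ and integrate, splitting the integral at $r=w^{1/m}$.
\end{proof}

\begin{cor}[Total Wasserstein error]\label{cor:total}
For every target and every choice of proposals,
\[
\E\,W_1(\PD,\mu_t)\le\E\,W_1(\mu^K,\mu_t)+Cw^{1/n}.
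\]
In the sample-based setting with $G_i=1/K$ and $n\ge3$, the right side is at most $CK^{-1/n}$.
\end{cor}

\begin{proof}
Use the triangle inequality and Theorem~\ref{thm:wass} with $m=n$, noting that $p_*>1$. The empirical measure satisfies $\E W_1(\mu^K,\mu_t)\le CK^{-1/n}$ for $n\ge3$ \cite{fournier}.
\end{proof}

The first term is the error of the discrete GOAS measure, which is studied in \cite{goas}. The rate $K^{-1/n}$ is minimax over all targets in a ball \cite{singh}.

\subsection{Sharpness of the exponents}

The exponent in \eqref{eq:tail} is attained for every target when the source is the one used in \cite{goas}.

\begin{thm}[Probability of a distant sample]\label{thm:sharp}
Let $\mu_I$ be uniform on the hemisphere and let every $q_i$ be uniform on $\Omega$. For any points $z_i\in B_{1/2}$, under \textup{(F)} and \eqref{eq:balanced}, and for $K\ge K_0(n)$,
\[
cK^{-2/(n+1)}\le\Prob(|Z|>3/4)\le CK^{-2/(n+1)} .
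\]
\end{thm}

\begin{proof}
The upper bound follows from \eqref{eq:tail}. For the lower bound, normalize $\min_id_i=1$. Then $u(x)=1/\tilde\rho(x)=\max_k(1-x\cdot y_k)/d_k$ is $1$-Lipschitz, and $u\ge1/5$ on $\overline\Omega_I$. Put $R=K^{-1/(n+1)}$.

\emph{Step 1: points on the equator.} Identify the equator with $S^{n-1}$, and let $y_k'$ be the equatorial projection of $y_k$. For $\theta\in\R^{n-1}$ put $e(\theta)=(\theta,1)/|(\theta,1)|$ and
\[
\widehat F(\theta)=|(\theta,1)|\,u(e(\theta))=\max_k\frac{|(\theta,1)|-(\theta,1)\cdot y_k'}{d_k}.
\]
Each function in this maximum is convex and $2$-Lipschitz. By Lemma~\ref{lem:second}, at least $\frac12R^{1-n}$ centres $\theta_0\in[-1,2]^{n-1}$ of grid cubes of side $R$ satisfy $\omega_{\widehat F}(\theta_0,R)\le CR^2$.

Fix such a centre. Let $x_0=e(\theta_0)$, let $i$ be active at $x_0$, and put $u_i(x)=(1-x\cdot y_i)/d_i$. Then $d_i\le10$. The tangent plane of the $i$th function at $\theta_0$ lies below that function and supports $\widehat F$. Hence $0\le(u-u_i)(e(\theta))\le CR^2$ for $|\theta-\theta_0|\le R$. By Lipschitz continuity, the same bound holds on
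\[
\mathcal A=\{e(\theta)\cos\tau+e_{n+1}\sin\tau:\ |\theta-\theta_0|\le R,\ 0<\tau<R^2\}.
\]
Since $\mu_I(\mathcal A)\ge cR^{n+1}$, this set contains a representative with probability at least $1-\exp(-K\mu_I(\mathcal A)/2)\ge c$.

\emph{Step 2: many cells reach the boundary.} Write $y_i=y_i'-te_{n+1}$, where $|y_i'|\le4/5$ and $0<t\le1$. Let $y_*$ be the other endpoint of the equatorial chord from $x_0$ through $y_i'$. Then $|x_0-y_*|\ge6/5$ and $y_i'=(1-s)y_*+sx_0$ with $1/10\le s\le9/10$. Therefore
\[
H(x):=u(x)-\frac{1-s}{d_i}(1-x\cdot y_*)=(u-u_i)(x)+\frac1{d_i}\Bigl(\frac s2|x-x_0|^2+tx_{n+1}\Bigr).
\]
Thus $H\ge|x-x_0|^2/200$ on $\Omega_I$, and $H\le CR^2$ on $\mathcal A$. An index $l$ with $Q(y_*)\in D_l$ minimizes $u(x_l)/(1-x_l\cdot y_*)$, and hence also $H(x_l)/(1-x_l\cdot y_*)$. If $\mathcal A$ contains a representative, this minimum is at most $CR^2$, so $|x_l-x_0|\le CR$.

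Retain $cR^{1-n}$ of the centres, spaced so that these neighbourhoods of the points $x_0$ are disjoint. Different centres then give different indices $l$. For large $K$, the expected number of cells $D_l$ containing a point $Q(y_*)\in\partial\Omega$ with $|x_l-y_*|\ge1$ is therefore at least $cR^{1-n}$.

\emph{Step 3: the volume of such a cell.} Project $Q^{-1}(D_l)$ stereographically from $x_l$. The image $\Xi$ is convex, because the lower hemisphere becomes a ball and, by \eqref{eq:quadratic}, each inequality in \eqref{eq:dual} defines a convex set. The image $v_*$ of $y_*$ has norm at most $2$. The part $\Xi_0$ corresponding to $D_l\cap B_{3/4}$ lies in the ball of radius $7$. The set $v_*+\frac1{100}(\Xi_0-v_*)$ lies in $\Xi$ and corresponds to points within $0.18$ of $Q(y_*)$, which are outside $B_{3/4}$. On the ball of radius $7$, volumes in this chart and in $\Omega$ are comparable. Hence $|D_l\setminus B_{3/4}|\ge c|D_l|$.

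Since $G_l\ge1/(2K)$, we conclude that $\Prob(|Z|>3/4)\ge cR^{1-n}/K=cK^{-2/(n+1)}$.
\end{proof}

\begin{rem}\label{rem:sharp}
In the setting of Theorem~\ref{thm:sharp}, $\E W_p^p(\PD,\mu^K)\ge c\,4^{-p}K^{-2/(n+1)}$, and the same holds with $\mu_t$ in place of $\mu^K$. The third bound of Theorem~\ref{thm:wass} is therefore sharp. In particular, the root mean square $W_2$ error of resampling has exact order $K^{-1/(n+1)}$ for the uniform proposal. The first bound is sharp by Theorem~\ref{thm:general}(iii) below. We do not know whether the logarithm at $p=p_*$ is needed.
\end{rem}

\section{Sampling from targets of unknown dimension}\label{sec:manifold}

\subsection{Accuracy of the generated points}

We now assume that the proposals do not concentrate below the spacing of the data. Precisely, for a fixed $\Lambda$,
\begin{equation}\label{eq:proposal}
\sup_\Omega q_i\le\Lambda\inf_{|z-z_i|\le s_i/4}q_i(z).
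\end{equation}
The uniform density on $\Omega$ satisfies this condition, as do Gaussians centred at $z_i$ with a fixed variance and restricted to $\Omega$.

\begin{thm}[Generation on an unknown manifold]\label{thm:general}
In the sample-based setting, assume \eqref{eq:proposal}. Let $\Sigma$ be a Borel subset of an $m$-dimensional patch $M$ such that $\mu_t|_\Sigma$ is absolutely continuous with respect to the Hausdorff measure $\mathcal H^m$. Put $h=K^{-1/m}$. For every $\beta>0$ there are $t\ge1$ and $K_0$ such that, for all $K\ge K_0$ and outside an event of probability at most $\beta$, the condition $z_I\in\Sigma$ implies
\begin{itemize}
\item[\textup{(i)}] $\Pi(\theta_I,h/t)\subset D_I\subset\Pi(\theta_I,th)$;
\item[\textup{(ii)}] $\dist(Z,M)\le th^2$;
\item[\textup{(iii)}] $h/t\le\min_l|Z-z_l|\le th$.
\end{itemize}
The numbers $t$ and $K_0$ may depend on $\beta,\mu_t,\Sigma,M,\Lambda$ and $\sup f$.
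\end{thm}

\begin{proof}
By \eqref{eq:balanced}, $\Prob(z_I\in E)\le2\mu_t(E)$ for every Borel set $E$. The points where the upper $m$-density of $\mu_t$ is infinite form an $\mathcal H^m$-null set \cite[Theorem~6.9]{mattila}. At a cost of $\beta/4$ in probability, we may therefore shrink $\Sigma$ and enlarge $L$ so that \eqref{eq:growth} holds.

Apply Theorem~\ref{thm:outer} conditionally on the reflector, with $w=2/K$ and $r$ a large multiple of $h$. Together with Theorem~\ref{thm:inner} and \eqref{eq:growth}, it gives $\varepsilon<1<\lambda$, independent of $K$, such that
\begin{equation}\label{eq:good}
\Pi(\theta_I,\varepsilon h)\subset D_I\subset\Pi(\theta_I,\lambda h),\qquad s_I\ge8\varepsilon h
\end{equation}
on $\{z_I\in\Sigma\}$, except with probability $\beta/4$. Take $K$ large enough that $\lambda h\le1$. For large $t$, this gives (i) and the upper bound in (iii).

On \eqref{eq:good}, $Z=\Gamma(\theta_I)+D\Gamma(\theta_I)\tau+v'$ with $|\tau|\le L\lambda h$ and $|v'|\le\lambda^2h^2$. Taylor's formula gives (ii) unless $\theta_I$ is within $L\lambda h$ of the boundary of the cube. The image of that boundary is $\mathcal H^m$-null, so this exception has probability at most $\beta/4$ for large $K$.

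Finally, on \eqref{eq:good} the inner plate lies within $s_I/4$ of $z_I$. By \eqref{eq:proposal}, the conditional density of $Z$ is at most $\Lambda/|\Pi(\theta_I,\varepsilon h)|$. A ball of radius $h/t$ meets the outer plate in volume at most $C(h/t)^m(\lambda h)^{2(n-m)}$. It therefore contains $Z$ with conditional probability at most $C't^{-m}$, where $C'$ is independent of $K$ and $t$. Only data within $3\lambda h$ of $z_I$ can be within $h/t$ of $Z$. By \eqref{eq:growth}, their expected number on $\{z_I\in\Sigma\}$ is at most $2(1+L(3\lambda)^m)$. For large $t$, the lower bound in (iii) thus fails with probability at most $\beta/4$.
\end{proof}

The algorithm uses neither $M$ nor $m$. If the target has absolutely continuous components on manifolds of several dimensions, the theorem applies to each of them, with its own scale $K^{-1/m}$.

\begin{cor}[Dimension and tangent space]\label{cor:tangent}
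Let $\widehat m$ be the integer nearest to $\log K/\log(1/\diam D_I)$. Let $\widehat T$ minimize $\sup_{z\in D_I}\dist(z-z_I,T)$ over linear subspaces $T$ of dimension $\widehat m$. If Theorem~\ref{thm:general}\textup{(i)} holds and $K$ is large enough in terms of $t$ and $m$, then $\widehat m=m$ and the sine of the largest principal angle between $\widehat T$ and $T_{\theta_I}$ is at most $t^3K^{-1/m}$.
\end{cor}

\begin{proof}
For large $K$ we have $h/t\le\diam D_I\le4th$, which gives $\widehat m=m$. Comparison with $T_{\theta_I}$ shows that the minimum is at most $t^2h^2$. Every tangent vector of length $h/t$ lies in $D_I-z_I$, and hence within $t^2h^2$ of $\widehat T$.
\end{proof}

\begin{rem}[A proposal without tuning]
Let $q_i$ be uniform on $z_i+B_{s_i/4}$, and suppose that the data lie in finitely many $m$-dimensional patches. Within a patch, the open parameter balls of radii $s_i/(2L)$ about the $\theta_i$ are disjoint, so $\sum_is_i^m\le C$. Hence $W_p(\PD,\mu^K)\le CK^{-1/m}$ for all $p\le m$, and the loss in Theorem~\ref{thm:sharp} disappears. Condition \eqref{eq:proposal} holds, so the consistency check still reduces the distance to the manifold to order $K^{-2/m}$.
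\end{rem}

\subsection{Optimality}

A sampler that returns a data point is exactly on the manifold, so (ii) is meaningful only together with (iii). The next result shows that the two cannot be improved jointly. Its proof is a version of the perturbation argument used for manifold estimation \cite{genovese,kimzhou}.

\begin{prop}[Lower bound for all samplers]\label{prop:minimax}
Let $1\le m<n$. There are $L,s_0,C$ depending only on $n$ with the following property. Let $Z$ be any randomized function of $K$ data points, and let $0<s\le s_0$ and $0<\gamma\le1$. Then there are an $m$-dimensional patch $M$ and a target on $M$, satisfying \eqref{eq:growth} with $\Sigma=M$, such that for independent data from this target
\[
\Prob\bigl(\min_l|Z-z_l|\ge s,\ \dist(Z,M)\le\gamma s^2\bigr)\le C\gamma .
\]
\end{prop}

\begin{proof}
Let $\chi$ be smooth, supported in $[-1,1]^m$ and equal to $1$ on $[-\frac12,\frac12]^m$. With $\alpha=1/(4\sqrt n)$ and independent $\sigma_k$ uniform on $[-1,1]$, put
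\[
\Gamma(\theta)=\alpha\,(\theta,\psi(\theta),0),\qquad\psi(\theta)=s^2\sum_{k\in\mathbb Z^m}\sigma_k\,\chi(\theta/s-k).
\]
For small $s_0$ we have $|\psi|,|\nabla\psi|\le1$ and $\|D^2\psi\|\le C$. Thus $\Gamma$ defines a patch in $B_{1/2}$, and the image of the uniform measure on the cube satisfies \eqref{eq:growth}. Write the data as $\Gamma(\theta_l)$, with the $\theta_l$ independent of the $\sigma_k$.

Let $\theta$ be the point of the cube nearest to the first $m$ coordinates of $Z/\alpha$, and let $k$ be a lattice point nearest to $\theta/s$. On the event in the statement, $|Z-\Gamma(\theta)|\le3\gamma s^2\le s/4$. Since $\Gamma$ is $\sqrt2\alpha$-Lipschitz, $|\theta-\theta_l|_\infty>2s$ for all $l$, so the $k$th bump vanishes at every $\theta_l$.

Condition on the $\theta_l$, on the coefficients of the bumps that do not vanish at all of them, and on the sampler's randomness. This determines $Z$, $\theta$ and $k$, while the other coefficients remain independent and uniform. As $\chi(\theta/s-k)=1$, the inequality $|Z-\Gamma(\theta)|\le3\gamma s^2$ confines $\sigma_k$, given the rest, to an interval of length $6\gamma/\alpha$. The probability averaged over the coefficients is therefore at most $C\gamma$, and some choice of them satisfies this bound.
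\end{proof}

With $s=K^{-1/m}/t$, the proposition shows that no sampler can satisfy (iii) and replace the bound in (ii) by $o(K^{-2/m})$ uniformly over these targets.

\section{Conclusion}\label{sec:conclusion}

With random representatives, primal--dual consistency resampling is consistent whenever the discrete GOAS measure converges and its largest weight tends to zero. Its cells also align with the $C^2$ manifolds that carry the data, at widths determined by their dimensions, although the algorithm estimates none of these quantities.

The results have three main limitations. They describe typical cells, and Theorem~\ref{thm:sharp} shows that large cells do occur. The inner estimate is proved only for fresh rays. Finally, the constants and the tail exponent $2/(n+1)$ depend on the ambient dimension, so the theory concerns fixed $n$ and large $K$. It remains open whether a modified consistency check can retain the adaptation with polynomial dependence on $n$.

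\appendix
\section{Second differences of convex functions}

\begin{lem}\label{lem:second}
Let $F:\R^k\to\R$ be convex and $L$-Lipschitz, let $0<h\le1$ and $\lambda>0$, and define $\omega_F$ by \eqref{eq:omega}. Among the grid cubes of side $h$ that meet $[0,1]^k$, at most $C_kLh^{-k}/\lambda$ contain a point $\theta$ with $\omega_F(\theta,h)>\lambda h^2$.
\end{lem}

\begin{proof}
The second difference is a nonnegative, even and convex function of $\tau$. The ball of radius $r$ lies in the convex hull of the points $\pm se_j$ with $s=\sqrt k\,r$. Hence
\[
\omega_F(\theta,r)\le\sum_{j=1}^k\{F(\theta+se_j)+F(\theta-se_j)-2F(\theta)\}.
\]
The integral of the $j$th term over a segment parallel to $e_j$ telescopes and is at most $2Ls^2$. Thus $\int_{[-1,2]^k}\omega_F(\theta,r)\,\mathrm d\theta\le C_kLr^2$.

Take $r=(1+\sqrt k)h$, and let $\theta,\theta'$ lie in the same grid cube. After subtracting a supporting affine function at $\theta'$, we have $0\le F\le\omega_F(\theta',r)$ on the ball of radius $r$ about $\theta'$. Therefore $\omega_F(\theta,h)\le2\omega_F(\theta',r)$. Each cube counted in the lemma thus contributes at least $\lambda h^{k+2}/2$ to the integral, which proves the bound.
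\end{proof}

\end{document}
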